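# Nearly Tight Bounds on the Solver Calls Needed for Counterfactual Explanations with Several Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

A counterfactual explanation of an optimization-based decision tells an individual the smallest change to their own objective weights that would have altered the outcome. For one weight, a binary search over solver calls finds it. We determine, up to logarithmic factors, the number of calls needed for any fixed number $k\ge2$ of real weights. We assume that the objective is linear, that the individual's $k$ variables lie in $\{0,\dots,D\}$, and that the question asks why one of them exceeds a threshold. For $0\le\varepsilon\le D$, an explanation within a factor $1+\varepsilon$ of the nearest takes $\min\{(D/\varepsilon)^{(k-1)/2},D^{k-1}\}$ calls under the $L_1$ norm and every other rational polyhedral norm. Under the $L_p$ norms with $1<p<\infty$, it takes
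$$\min\{(D/\varepsilon)^{(k-1)/2},\ (D^k/\varepsilon)^{(k-1)/(k+1)},\ D^k\}$$
calls. Our algorithms are deterministic and only reweight and constrain the individual's own variables. Our lower bounds hold for randomized black-box algorithms that may use arbitrary objectives and side constraints. For explicit integer programs with $D$ written in binary, we show that two weights already make the $L_1$ problem $\Sigma_2^p$-complete.

## 1 Introduction

Appointments, services and other scarce resources are often allocated by solving an optimization model. Legislation such as the GDPR has raised the question of how these decisions can be explained to the people they affect. One answer is a *counterfactual explanation* [Wachter *et al.*, 2017], which states the least that would have had to be different for the decision to change.

For example, suppose that a patient needs a scan, a consultation and a procedure, each with its own acuity score. A scheduler minimizes the acuity-weighted sum of all appointment times, and the patient asks why the procedure is not within the next month. The smallest change that would move it forward may involve all three scores.

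Korikov, Shleyfman and Beck [2021] formalized such questions as the Nearest Counterfactual Explanation (NCE) problem, and measured the cost of an explanation in calls to the solver. They showed that logarithmically many calls suffice when one weight may change. They named several weights belonging to the questioner as a main direction for further work. Exact methods for this case have since been developed [Korikov and Beck, 2021; 2023], but to our knowledge the number of calls that it requires has remained unknown.

In this paper, we determine that number for every fixed number $k\ge2$ of real weights and for threshold questions like the patient's. Let the questioner's variables range over $\{0,\dots,D\}$, and suppose that we accept an explanation whose distance is within a factor $1+\varepsilon$ of the smallest. Table 1 gives the worst-case number of calls.

| Accuracy | $L_1$, $L_\infty$ | $L_p$, $1<p<\infty$ |
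|---|---|---|
| $1/D\le\varepsilon\le D$ | $(D/\varepsilon)^{(k-1)/2}$ | $(D/\varepsilon)^{(k-1)/2}$ |
| $D^{-2k/(k-1)}\le\varepsilon\le1/D$ | $D^{k-1}$ | $(D^k/\varepsilon)^{(k-1)/(k+1)}$ |
| smaller $\varepsilon$, or exact | $D^{k-1}$ | $D^k$ |

*Table 1: Solver calls that are necessary and, up to logarithmic factors, sufficient.*

The logarithmic bound is therefore lost as soon as a second weight may change. For exact Euclidean explanations, no black-box method beats trying every assignment of the questioner's variables by more than a constant factor. Approximation, however, helps a great deal: at constant accuracy, about $\sqrt D$ calls handle two weights and about $D$ calls handle three. At high accuracy the choice of norm changes the exponent, because the cost depends on how well the normals of the unit sphere can be approximated by integer vectors.

Section 2 gives background, and Section 3 defines the problem and states the main theorem. Sections 4 and 5 prove the upper and lower bounds. The remaining sections discuss limitations and earlier work.

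## 2 Background

### 2.1 Nearest Counterfactual Explanations

A *forward* problem minimizes $c\cdot x$ over a feasible set $X$. A question about its solution is expressed by a constraint $\psi$. The feasible solutions that satisfy $\psi$ are called *foils*, and they form the set $X_\psi$. The NCE problem asks for the weights nearest to $c$ under which some foil is optimal [Korikov *et al.*, 2021]. Unlike in classical inverse optimization, the solution to be made optimal is not given. The set of valid weights is thus a union of polyhedra, and it need not be convex.

### 2.2 Two Classical Tools

**The center-of-gravity method.** Let a concave function vary by at most $V$ on a convex body in $\mathbb R^k$. Its maximum can be computed to within $\eta$ from $O(k\log(2+V/\eta))$ evaluations of its value and a supergradient [Bubeck, 2015, Theorem 2.1].

**Minkowski's second theorem.** The successive minima, in the maximum norm, of a lattice of determinant 1 in $\mathbb R^k$ have product at most 1 [Cassels, 1959, Chapter VIII]. Suppose that such a lattice has no nonzero vector of maximum norm at most $\delta$. It then has $k$ linearly independent vectors of maximum norm at most $\delta^{-(k-1)}$. By rounding coordinates in this basis, every point of $\mathbb R^k$ is within $k\delta^{-(k-1)}$ of the lattice.

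## 3 Problem Definition

Let $X\subseteq\mathbb N_0^n$ be finite and let $c\in\mathbb N_0^n$. The questioner owns the first $k$ variables. We call $z(x)=(x_1,\dots,x_k)$ the *own part* of a solution $x$, and $v(x)=\sum_{i>k}c_ix_i$ its *fixed cost*. Under own weights $\theta\in\mathbb R^k$, the objective is
$$f(\theta,x)=\theta\cdot z(x)+v(x).$$
The actual own weights are $\theta^0=(c_1,\dots,c_k)$.

**Definition 3.1.** A vector $\theta\in\mathbb R^k_{\ge0}$ is an *explanation* if some foil minimizes $f(\theta,\cdot)$ over $X$. Given a norm, let $r^*$ be the least value of $\|\theta-\theta^0\|$ over all explanations. An explanation is *$\varepsilon$-nearest* if $\|\theta-\theta^0\|\le(1+\varepsilon)r^*$.

### 3.1 Restrictions

1. Each own variable lies in $\{0,\dots,D\}$, where $D\ge2$. Nothing further is assumed about the other variables.
2. The question is $\psi:x_1\le m$ for an integer $m$, and $X_\psi\ne\emptyset$.
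3. Only the $k$ own weights may change, and they do not occur in the constraints.
4. The number $k\ge2$ and the norm are fixed. Constants may depend on both.

We put $d=k-1$ and scale the norm so that $\|e_1\|=1$. We write $|\cdot|$, $|\cdot|_1$ and $|\cdot|_\infty$ for the Euclidean, $L_1$ and maximum norms. As in the one-weight case, we use the gap
$$\Delta=\min_{x\in X_\psi}f(\theta^0,x)-\min_{x\in X}f(\theta^0,x).$$

Let $B$ be the unit ball. For $u$ in the projection of $B$ onto the last $d$ coordinates, let
$$b(u)=\max\{\lambda:(\lambda,u)\in B\}.$$
This concave function describes the top of the ball.

**Definition 3.2.** A norm is *rational polyhedral* if $\|\theta\|=\max_{p\in\mathcal P}p\cdot\theta$ for a finite set $\mathcal P\subset\mathbb Q^k$. It is *curved* if, on some nonempty open set, $b$ is twice continuously differentiable with negative definite Hessian.

The $L_1$ and $L_\infty$ norms are rational polyhedral. Mahalanobis norms are curved. So are the $L_p$ norms with $1<p<\infty$, as one sees near any point $u$ with small positive coordinates.

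### 3.2 Solver Calls

An algorithm knows everything except $X$, which it accesses through an exact solver. A call returns an optimal solution or reports infeasibility. We distinguish two kinds of call.

- A *basic call* minimizes $f(\theta,\cdot)$ over $X$, for weights $\theta$ of our choice and under linear constraints on the own variables.
- A *general call* minimizes any function of $x$ over $X$, under any side constraints. This includes the bilinear master problems used in constraint generation, since their auxiliary variables can be minimized out.

We count only calls, and allow real arithmetic between them. Define
$$T(D,\varepsilon)=\min\{(D/\varepsilon)^{(k-1)/2},\ (D^k/\varepsilon)^{(k-1)/(k+1)},\ D^k\},$$
where terms that divide by $\varepsilon=0$ are infinite. The first term is the smallest for $\varepsilon\ge1/D$, the last for $\varepsilon\le D^{-2k/d}$, and the middle term in between.

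**Theorem 1.** *Assume restrictions 1–4, and let $0\le\varepsilon\le D$.*

1. *For every norm, a deterministic algorithm finds an $\varepsilon$-nearest explanation with $O(T(D,\varepsilon)\log^2D)$ basic calls.*
2. *For every rational polyhedral norm, a deterministic algorithm finds a nearest explanation with $O(D^{k-1}\log(D+\Delta))$ basic calls.*

*Conversely, let $D$ be sufficiently large. Consider any randomized algorithm that, on every instance, finds an $\varepsilon$-nearest explanation with probability at least $2/3$. On some instance, its expected number of general calls is*

3. *$\Omega(\min\{(D/\varepsilon)^{(k-1)/2},D^{k-1}\})$, for every norm;*
4. *$\Omega(T(D,\varepsilon))$, for every curved norm.*

## 4 Upper Bounds

We begin with the monotonicity that underlies the binary search of Korikov *et al.* [2021].

**Lemma 1.** *If $\theta$ is an explanation, then so is $\theta+te_1$ for every $t\ge0$. Moreover, $\theta^0+\Delta e_1$ is an explanation, and $\Delta/(CD)\le r^*\le\Delta$ for a constant $C$.*

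*Proof.* If $x$ is a foil and $y\in X$ is not, then $y_1-x_1\ge1$. Raising $\theta_1$ by $t$ therefore raises $f(\theta,y)-f(\theta,x)$ by at least $t$. This proves the first two claims and $r^*\le\Delta$. Moving from $\theta^0$ to $\theta$ changes the cost difference between any two solutions by at most $D|\theta-\theta^0|_1$. Every explanation thus has $|\theta-\theta^0|_1\ge\Delta/D$, and the lower bound follows from the equivalence of norms. $\square$

Two calls determine $\Delta$. If $\Delta=0$, then $\theta^0$ is the answer, so we assume $\Delta>0$. For $r>0$, let
$$K_r=\{\theta\ge0:\|\theta-\theta^0\|\le r\}.$$
By Lemma 1, if $K_r$ contains an explanation, then so does its boundary $\partial K_r$.

### 4.1 Reconstructing the Optimal Value on a Boundary

The optimal value is a concave function of $k$ weights. We show that on the boundary of a convex body it is no harder to approximate than a concave function of $k-1$ weights. The idea is that the normal to the boundary can absorb one coordinate of the gradient. The remaining coordinates are handled by touching the function with paraboloids, a form of the construction of Dudley [1974] and Bronshtein and Ivanov [1975].

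**Lemma 2.** *Let $Y\subseteq X$ be nonempty and defined by linear constraints on the own variables, and let $h(\theta)=\min_{x\in Y}f(\theta,x)$. Let $K\subseteq\theta^0+[-R,R]^k$ be a convex body and let $\eta>0$. With*
$$O\big((1+DR/\eta)^{d/2}\log(2+DR/\eta)\big)$$
*basic calls, we can compute a function $\tilde h$ with $h\le\tilde h\le h+\eta$ on $\partial K$.*

*Proof.* We may assume $\eta\le DR$. Translate coordinates so that $\theta^0=0$. Then $h$ is still a minimum of affine functions with gradients in $[0,D]^k$. Let $W\subset\mathbb R^d$ be a grid of $O((DR/\eta)^{d/2})$ points such that every point of $[-3R,3R]^d$ is within Euclidean distance $\sqrt{\eta R/D}$ of $W$. Write $\theta_{-l}$ for $\theta$ without its $l$-th coordinate. For each $l\in\{1,\dots,k\}$, $\alpha\in\{0,D\}$ and $w\in W$, define
$$\varphi(\theta)=\alpha\theta_l+\frac D{2R}|\theta_{-l}-w|^2,\qquad\kappa_\varphi=\max_K\,(h-\varphi).$$
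The function $h-\varphi$ is concave and varies by $O(DR)$ on $K$. One call gives its value and a supergradient. The center-of-gravity method thus yields $\tilde\kappa_\varphi\in[\kappa_\varphi,\kappa_\varphi+\eta/2]$ with $O(\log(2+DR/\eta))$ calls. Set
$$\tilde h=\min_\varphi\,(\varphi+\tilde\kappa_\varphi).$$
By construction, $\tilde h\ge h$ on $K$.

Now fix $\theta\in\partial K$. Let $\nu\ne0$ be an outer normal to $K$ at $\theta$, and let $z$ be the own part of a solution that attains $h(\theta)$. Choose $l$ with $|\nu_l|$ largest. Put $\alpha=0$ if $\nu_l>0$, and $\alpha=D$ otherwise. Then $\lambda=(z_l-\alpha)/\nu_l\ge0$, and the vector $g=z-\lambda\nu$ satisfies $g_l=\alpha$ and $|g|_\infty\le2D$. For every $\bar\theta\in K$ we have $\nu\cdot(\bar\theta-\theta)\le0$, and so
$$h(\bar\theta)-h(\theta)\le z\cdot(\bar\theta-\theta)\le g\cdot(\bar\theta-\theta).\tag{1}$$
The point $w^\circ=\theta_{-l}-(R/D)g_{-l}$ lies in $[-3R,3R]^d$. Take $w\in W$ nearest to it, and let $\varphi$ be the function given by $l,\alpha,w$. With $s=\bar\theta_{-l}-\theta_{-l}$, inequality (1) gives
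$$(h-\varphi)(\bar\theta)-(h-\varphi)(\theta)\le\frac DR\Big((w-w^\circ)\cdot s-\frac{|s|^2}2\Big)\le\frac D{2R}|w-w^\circ|^2\le\frac\eta2.$$
Hence $\kappa_\varphi\le(h-\varphi)(\theta)+\eta/2$, and $\tilde h(\theta)\le h(\theta)+\eta$. $\square$

### 4.2 Solving the Problem for Arbitrary Norms

An error in the optimal value can be repaired by raising $\theta_1$. The repair is cheap for solutions whose $x_1$ is far from the threshold, because their relative cost responds quickly to $\theta_1$. We therefore approximate these solutions coarsely and enumerate the own parts that are close to the threshold.

**Lemma 3.** *Let $r,\sigma>0$ and let $Q\ge0$ be an integer. With*
$$O\Big(QD^d+\Big(1+\frac D{\sigma(Q+1)}\Big)^{d/2}\log(2+D/\sigma)\Big)$$
*basic calls, we can either conclude that $r^*>r$ or find an explanation at distance at most $(1+\sigma)r$.*

*Proof.* Split $X$ into the four classes
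$$x_1\le m-Q,\qquad m-Q<x_1\le m,\qquad m<x_1\le m+Q,\qquad m+Q<x_1.$$
Let $h_1,\dots,h_4$ be the minima of $f(\theta,x)-(m+\frac12)\theta_1$ over these classes, with value $\infty$ for an empty class. Put $F=\min(h_1,h_2)$ and $G=\min(h_3,h_4)$. A vector $\theta\ge0$ is an explanation if and only if $F(\theta)\le G(\theta)$.

Let $\tau=\sigma r$ and $\eta=\tau(Q+\frac12)$. When $\theta_1$ increases by $\tau$:

- $h_1$ falls by at least $\eta$, and $h_2$ does not rise;
- $h_3$ does not fall, and $h_4$ rises by at least $\eta$.

We compute $h_2$ and $h_3$ exactly, with one call for each of the at most $2Q(D+1)^d$ own parts in these classes. Lemma 2, with $K=K_r$ and $R=O(r)$, gives functions with $h_i\le\tilde h_i\le h_i+\eta$ on $\partial K_r$ for $i=1,4$. Together these steps use the stated number of calls. Define
$$\hat F=\min(\tilde h_1-\eta,\ h_2),\qquad\hat G=\min(h_3,\ \tilde h_4).$$
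For every $\theta\in\partial K_r$, the properties above imply
$$F(\theta+\tau e_1)\le\hat F(\theta)\le F(\theta),\qquad G(\theta)\le\hat G(\theta)\le G(\theta+\tau e_1).$$
If some $\theta\in\partial K_r$ has $\hat F(\theta)\le\hat G(\theta)$, then $\theta+\tau e_1$ is an explanation at distance at most $r+\tau$. Otherwise $F>G$ on all of $\partial K_r$, and $r^*>r$ by Lemma 1. $\square$

*Proof of Theorem 1, part 1.* If $\varepsilon<D^{-2k/d}$, make one call for each of the $(D+1)^k$ own parts. The answers determine the set of explanations exactly.

Otherwise $\log(1/\varepsilon)=O(\log D)$. Put $\sigma=\varepsilon/2$ and $\sigma'=\min(\varepsilon,1)/4$, so that $(1+\sigma)(1+\sigma')\le1+\varepsilon$. Consider the radii
$$r_j=(1+\sigma')^j\,\Delta/(2CD),\qquad j=0,1,\dots,$$
up to the first one that is at least $\Delta$. We maintain indices $i<j$ such that $r^*>r_i$ and an explanation within distance $(1+\sigma)r_j$ is known. By Lemma 1, the first and last indices qualify. Bisection with Lemma 3 reaches $j=i+1$ after $O(\log D)$ tests, and the known explanation is then $\varepsilon$-nearest.

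If $\varepsilon\ge1/D$, take $Q=0$. Each test then uses $O((D/\varepsilon)^{d/2}\log D)$ calls. If $\varepsilon<1/D$, take $Q=\lceil(\varepsilon D)^{-d/(d+2)}\rceil$. Both $QD^d$ and $(D/(\varepsilon Q))^{d/2}$ are then $O((D^{d+1}/\varepsilon)^{d/(d+2)})$, which is the middle term of $T$. $\square$

### 4.3 Solving the Problem for Polyhedral Norms

On a facet of the ball, two solutions whose own parts differ by a multiple of the facet normal have a constant cost difference. When the normal is rational, this reduces the number of relevant own parts by a factor of order $D$.

*Proof of Theorem 1, part 2.* We first give an exact test for $r^*\le r$. If $K_r$ contains an explanation, raise its first coordinate as far as $K_r$ allows. The result is an explanation that lies on a hyperplane
$$\Pi_p=\{\theta:p\cdot(\theta-\theta^0)=r\}$$
for some $p\in\mathcal P$ with $p_1>0$.

Fix such a $p$, and let $\bar p$ be an integer vector parallel to it. Every line with direction $p$ that meets $\{0,\dots,D\}^k$ contains a point $z$ of this box for which $z-\bar p$ is outside the box. There are thus at most $|\bar p|_1(D+1)^d$ such lines. For each line, make two calls at the weights $\theta^0+(r/p_1)e_1\in\Pi_p$. They find the best foil and the best non-foil whose own parts lie on the line.

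These solutions remain best on their line throughout $\Pi_p$. They therefore determine the optimal foil and non-foil values on $\Pi_p$. One linear program per returned foil now finds an explanation in $K_r\cap\Pi_p$ if there is one. Over all $p$, the test uses $O(D^d)$ calls.

It remains to find $r^*$. For a suitable foil $x$, it is the optimal value of the linear program
$$\min\{r:\ \theta\ge0,\ \ p\cdot(\theta-\theta^0)\le r\ \ \forall p\in\mathcal P,\ \ f(\theta,x)\le f(\theta,y)\ \ \forall y\in X\}.$$
After clearing the denominators of $\mathcal P$, all data are integers. The coefficients of $\theta$ are $O(D)$ and those of $r$ are $O(1)$. By Cramer's rule, $r^*$ is a fraction with denominator $O(D^k)$. Bisection on $[0,\Delta]$ isolates this fraction in $O(\log(D+\Delta))$ tests. A final test at $r^*$ returns a nearest explanation. $\square$

## 5 Lower Bounds

We construct models in which many foils are almost optimal, each at different weights and each held back by its own group of competing solutions. An algorithm that overlooks one group cannot rule out a much nearer explanation. Throughout this section, the solver breaks ties by a fixed order on assignments.

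**Lemma 4.** *Let $Y_1,\dots,Y_N$ be disjoint subsets of a model $X$. Suppose that, for each $i$, no output is correct for both $X$ and $X\setminus Y_i$. An algorithm that is correct with probability at least $2/3$ on each of these models makes at least $N/3$ general calls in expectation on $X$.*

*Proof.* Run the algorithm on $X$ and on $X\setminus Y_i$ with the same random bits. The runs coincide unless some call on $X$ returns a member of $Y_i$. If they coincide, at least one is wrong, and this has probability at most $2/3$. So a member of $Y_i$ is returned with probability at least $1/3$. Each call returns a member of at most one $Y_i$, and the claim follows by summing over $i$. $\square$

### 5.1 Hiding Explanations on the Sphere

We use centered coordinates. A solution is a pair $(z,V)$ with $z\in\mathbb Z^k$ and $|z|_\infty\le\lfloor D/2\rfloor$. It is a foil if $z_1\le0$, and its *value* at the displacement $\theta$ is $V+z\cdot\theta$.

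A finite set of such pairs with rational $V$ gives an instance as follows. Choose a positive integer $r$ that clears all denominators, and an integer vector $\theta^0$ with $\theta^0+rB\subseteq\mathbb R^k_{\ge0}$. Put $m=\lfloor D/2\rfloor$. The pair $(z,V)$ becomes a solution with own part $z+m\mathbf1$ and one further variable, of weight 1. This variable equals $rV-\theta^0\cdot z$ plus a common constant that makes it nonnegative. The weights $\theta^0+r\theta$ then rank the solutions by their values at $\theta$.

Fix a closed Euclidean ball $U\subset\mathbb R^d$ in the interior of the domain of $b$. For $u\in U$, let $-a(u)$ be a supergradient of $b$, and put
$$\theta^u=(b(u),u),\qquad\nu_u=(1,a(u)).$$
Then $\theta^u\in B$ and $\nu_u\cdot\theta\le\nu_u\cdot\theta^u$ for all $\theta\in B$. Let $A\ge1$ be an integer that bounds $|u|$, $|a(u)|$ and $\nu_u\cdot\theta^u$ on $U$. For $u,w\in U$, the quantity
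$$E(u,w)=\nu_w\cdot(\theta^w-\theta^u)$$
lies between $0$ and $2A|u-w|$.

A prime denotes the last $d$ coordinates of a vector. Define $g_u(z)=z'-z_1a(u)$, so that
$$z\cdot\theta=z_1\,(\nu_u\cdot\theta)+g_u(z)\cdot\theta'.\tag{2}$$
Thus $g_u(z)$ is the slope of a solution's value along the supporting hyperplane at $\theta^u$. We need integer vectors with prescribed slopes on both sides of the threshold.

**Definition 5.1.** A point $u\in U$ is *$(q,\gamma)$-flexible* if, for every $g\in\mathbb R^d$, there are $z^-,z^+\in\mathbb Z^k$ with
$$-q\le z_1^-\le0<z_1^+\le q\qquad\text{and}\qquad|g_u(z^\pm)-g|_\infty\le\gamma.$$

**Lemma 5.** *Let $\Lambda=D/(8A)$. Let $S\subseteq U$ be a nonempty set of $(q,\gamma)$-flexible points at pairwise distances at least $\rho>0$. Suppose that*

*(a) $qE(u,w)+3\gamma\sqrt d\,|u-w|\le\frac\Lambda4|u-w|^2$ for all distinct $u,w\in S$;*

*(b) $3\gamma+qA\le D/8$;*

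*(c) $16qA\varepsilon<\Lambda\rho^2$.*

*Then finding an $\varepsilon$-nearest explanation with probability at least $2/3$ takes at least $|S|/3$ general calls in expectation on some instance.*

*Proof.* Put $H(u)=-\Lambda|u|^2/2$ and $\mu=\Lambda\rho^2/8$. For each $u\in S$, use flexibility to create the following solutions, with fixed costs chosen to give the stated values.

- One foil, with $-q\le z_1\le0$ and $|g_u(z)+\Lambda u|_\infty\le\gamma$. Its value at $\theta^u$ is $H(u)+\mu$.
- For each $s\in\{-1,1\}^d$, one non-foil, with $0<z_1\le q$ and $|g_u(z)+\Lambda u-2\gamma s|_\infty\le\gamma$. Its value at $\theta^u$ is $H(u)$.

Let $Y_u$ be the set of non-foils created for $u$, and let $X$ consist of all the solutions created. Each has $|z|_\infty\le\Lambda A+3\gamma+qA\le D/4$, by (b).

*In $X$, no foil is optimal anywhere in $(1+\varepsilon)B$.* Let $\theta\in(1+\varepsilon)B$, and let $z$ be the vector of the foil created for $u$. Choose $s$ with $s_i(\theta'_i-u_i)\le0$ for all $i$, and let $y$ be the vector of the corresponding member of $Y_u$. Each coordinate of $g_u(y)-g_u(z)$ is zero or has the sign of $s_i$. Also $0<y_1-z_1\le2q$ and $\nu_u\cdot(\theta-\theta^u)\le\varepsilon A$. By (2), the value of this non-foil minus that of the foil is
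$$-\mu+(y_1-z_1)\,\nu_u\cdot(\theta-\theta^u)+(g_u(y)-g_u(z))\cdot(\theta'-u)\le-\mu+2qA\varepsilon.$$
The right side is negative by (c).

*In $X\setminus Y_u$, a foil is optimal at $\theta^u$.* Let $z$ be the vector of any solution created for some $w\ne u$. By (2) and (a), its value at $\theta^u$ is at least
$$\begin{aligned}H(w)+z\cdot(\theta^u-\theta^w)&=H(w)-z_1E(u,w)+g_w(z)\cdot(u-w)\\&\ge H(w)-\Lambda w\cdot(u-w)-\tfrac\Lambda4|u-w|^2\\&=H(u)+\tfrac\Lambda4|u-w|^2\ \ge\ H(u)+2\mu.\end{aligned}$$
The foil created for $u$ has value $H(u)+\mu$, so it is the unique optimum. The same inequality shows that the sets $Y_u$ are disjoint.

Both claims hold with a positive margin. They survive if we replace the fixed costs by nearby rationals, and each $\theta^u$ by a nearby rational point of $B$. In the resulting instance, every explanation for $X$ has distance greater than $(1+\varepsilon)r$. Every $\varepsilon$-nearest explanation for $X\setminus Y_u$ has distance at most $(1+\varepsilon)r$. Lemma 4 completes the proof. $\square$

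### 5.2 Arbitrary Norms

A maximal $\rho$-separated subset of a set $U'\subseteq U$ has $\Omega(\operatorname{vol}(U')\rho^{-d})$ points, since the balls of radius $\rho$ around its points cover $U'$. We use this fact in both remaining parts.

*Proof of Theorem 1, part 3.* An $\varepsilon$-nearest explanation is also nearest for any larger accuracy parameter, so it suffices to treat $\varepsilon\ge1/D$. Every $u\in U$ is $(1,\frac12)$-flexible: take $z_1\in\{0,1\}$ and round the other coordinates. Let $\rho=C'\sqrt{\varepsilon/D}$ for a large constant $C'$, and let $S$ be a maximal $\rho$-separated subset of $U$. Then
$$\Lambda\rho\ge\frac{C'}{8A},\qquad\Lambda\rho^2=\frac{C'^2\varepsilon}{8A}.$$
The first inequality, together with $E(u,w)\le2A|u-w|$, gives (a). The second gives (c). Condition (b) holds for large $D$. Lemma 5 yields the bound $\Omega(\rho^{-d})=\Omega((D/\varepsilon)^{d/2})$. $\square$

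### 5.3 Curved Norms

To place more foils, we let $z_1$ take about $Q$ different values. The slopes $z'-z_1a(u)$ can then be much more finely spaced than the integers, provided that $a(u)$ is not close to a rational vector with a small denominator. On a curved sphere, most points have this property.

For a curved norm, choose $U$ inside the open set of Definition 3.2. By Taylor's theorem, we may enlarge $A$ so that $E(u,w)\le A|u-w|^2$ on $U$.

**Lemma 6.** *For a curved norm, there is a constant $C_1$ such that, for every real $Q\ge1$, the $(3C_1Q,\ C_1Q^{-1/d})$-flexible points include a subset of $U$ with at least half its volume.*

*Proof.* Let $0<\delta<1/2$. Call $a\in\mathbb R^d$ *bad* if, for some integer $1\le j\le\delta Q$, the vector $ja$ is within $\delta Q^{-1/d}$ of $\mathbb Z^d$ in the maximum norm. Each $j$ accounts for a fraction $(2\delta)^d/Q$ of the cube $[-A,A]^d$. The bad vectors therefore fill a fraction at most $2^d\delta^{d+1}$ of this cube.

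The map $u\mapsto a(u)$ is injective on $U$, and its Jacobian determinant is bounded away from zero. We can thus fix $\delta$, independently of $Q$, so that $a(u)$ is bad on at most half of $U$.

Suppose that $a(u)$ is not bad. The lattice
$$\big\{(z_1/Q,\ Q^{1/d}g_u(z)):z\in\mathbb Z^k\big\}$$
has determinant 1. None of its nonzero vectors has maximum norm at most $\delta$. For $z_1=0$ this follows from $Q^{1/d}\ge1$, and for $z_1\ne0$ it follows from the definition of bad. By Section 2.2, every point of $\mathbb R^k$ is within $C_1=k\delta^{-d}$ of the lattice. Apply this to the points $(\pm2C_1,\ Q^{1/d}g)$. We obtain $z^\pm$ with
$$C_1Q\le\pm z_1^\pm\le3C_1Q\qquad\text{and}\qquad|g_u(z^\pm)-g|_\infty\le C_1Q^{-1/d}.\qquad\square$$

*Proof of Theorem 1, part 4.* Let $1\le Q\le c_1D$, where $c_1>0$ is a small constant. Put
$$q=3C_1Q,\qquad\gamma=C_1Q^{-1/d},\qquad\rho=24\sqrt d\,\gamma/\Lambda.$$
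Let $S$ be a maximal $\rho$-separated set of $(q,\gamma)$-flexible points. By Lemma 6,
$$|S|=\Omega(\rho^{-d})=\Omega(QD^d).$$
For small $c_1$ we have $qA\le\Lambda/8$. Each of the two terms on the left of (a) is then at most $\frac\Lambda8|u-w|^2$. Condition (b) holds for small $c_1$ and large $D$. Condition (c) has the form
$$\varepsilon<\frac{c_2}{DQ^{1+2/d}}$$
for a constant $c_2>0$. Whenever it holds, Lemma 5 gives the bound $\Omega(QD^d)$.

If $\varepsilon>c_2/(2D)$, part 3 already gives $\Omega(T(D,\varepsilon))$. Otherwise, take
$$Q=\min\Big\{c_1D,\ \Big(\frac{c_2}{2\varepsilon D}\Big)^{d/(d+2)}\Big\}.$$
This is at least 1 for large $D$, and it satisfies (c). Finally,
$$QD^d=\Omega\big(\min\{D^k,\ (D^k/\varepsilon)^{(k-1)/(k+1)}\}\big).\qquad\square$$

The rationality assumption in part 2 cannot be dropped. Take $k=2$ and the norm $|\theta_1|+\sqrt2\,|\theta_2|$. On one facet, $a(u)=\sqrt2$ and $E=0$. For every integer $j\ge1$, the number $j\sqrt2$ is at least $1/(4j)$ from the integers, so $\sqrt2$ is never bad for $\delta=1/3$. The proof of part 4 therefore applies. This weighted $L_1$ norm needs $\Omega(D^2)$ calls for an exact explanation, whereas the ordinary $L_1$ norm needs $O(D\log(D+\Delta))$.

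### 5.4 Explicit Models

The preceding bounds treat the solver as a black box. The step from one weight to two is also hard when the model is given explicitly.

**Theorem 2.** *Let $X$ be given as a bounded integer linear program with numbers in binary. Let $k=2$, use the $L_1$ norm, and let the question be $x_1\le0$. Deciding whether $r^*\le r$ is $\Sigma_2^p$-complete. Moreover, given $\alpha\ge1$ in binary, it is $\Sigma_2^p$-hard to distinguish $r^*\le r$ from $r^*>\alpha r$.*

*Proof.* The linear program in Section 4.3 shows that some nearest explanation has polynomial size. We can guess it together with a foil, and verify that the foil is optimal with a coNP query. This proves membership.

For hardness, let $\phi(t,\xi)$ be a Boolean formula, and identify the assignments of its first block of variables with $t\in\{1,\dots,Z\}$. Deciding whether some $t$ makes $\phi(t,\cdot)$ unsatisfiable is $\Sigma_2^p$-complete [Stockmeyer, 1976]. Put $r=2Z$, choose an integer $M>\alpha r$, and let $\theta^0=0$.

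A solution chooses $x_1\in\{0,1\}$, $t\in\{0,\dots,Z\}$ and $\xi$. We require $t\ge1$ if $x_1=0$. If $x_1=1$, we require that $t=0$ or that $\phi(t,\xi)$ is true. The second own variable and the fixed cost are
$$x_2=M(Z-t),\qquad v=Mt^2+M(1-x_1).$$
These conditions are checked by a circuit of polynomial size. They can thus be written as an integer linear program in which $v$ has weight 1 and the auxiliary variables have weight 0. Up to a term that is the same for all solutions, the objective is
$$\theta_1x_1+M(1-x_1)+M(t-\theta_2/2)^2.$$

If $\phi(t,\cdot)$ is satisfiable for every $t$, each foil has a non-foil with the same $t$. Every explanation then has $\theta_1\ge M$, so $r^*>\alpha r$. If $\phi(t,\cdot)$ is unsatisfiable for some $t$, take $\theta=(0,2t)$. The foil with this $t$ has value $M$, and every solution has value at least $M$. Hence $r^*\le2t\le r$. $\square$

## 6 Discussion and Limitations

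Theorem 1 concerns the worst case for fixed $k$. Its constants grow with $k$, and models with special structure may be much easier. It counts calls rather than running time. The work between calls takes place in $\mathbb R^k$ and does not involve the model, but we have neither optimized nor implemented it. The upper and lower bounds differ by logarithmic factors. For $\varepsilon<1/D$, the theorem does not classify every norm that is neither curved nor rational polyhedral.

We allowed real counterfactual weights, whereas Korikov *et al.* [2021] use integers. The lower bounds hold in both settings, because $r$ in Section 5.1 can be chosen to make the hidden explanations integral. For an integer version of Lemma 3, search only the boundary points that lie above integer points of $K_r$, and round the first coordinate of the result up. This gives distance at most $(1+\varepsilon)r^*+1$, where $r^*$ is now the integer optimum. The exact test of Section 4.3 also carries over, since the highest integer points of $K_r$ lie on a constant number of hyperplanes parallel to the facets.

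The savings over enumeration depend on the form of the question. For any $\psi$ that the solver can enforce, $2(D+1)^k$ calls suffice: for each own part, solve once with $\psi$ and once without. This is optimal up to a constant factor when the question concerns a variable whose weight cannot change, even for $k=1$.

To see this, create for each own part $z$ a non-foil with fixed cost $2|D\mathbf1-z|^2$, and a foil whose fixed cost is larger by 1. No explanation exists. If the non-foil for $z$ is deleted, then $\theta=4(D\mathbf1-z)$ is an explanation, because the non-foil for any other own part $y$ costs $2|y-z|^2\ge2$ more than the deleted one. By Lemma 4, even deciding existence takes $(D+1)^k/3$ calls.

Finally, we treated the question $x_1\le m$. The reverse inequality is symmetric if $\theta_1$ is allowed to become negative. Changes to constraint parameters are outside the scope of our results.

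## 7 Related Work

The NCE problem, the restriction to the questioner's own data, and the monotonicity in Lemma 1 are due to Korikov *et al.* [2021]. Korikov and Beck [2021; 2023] developed inverse optimization and constraint generation methods for several weights. Kurtz *et al.* [2026] studied linear programs, and Engelhardt *et al.* [2025] and Goerigk *et al.* [2026] studied integer programs with mutable constraints. We are not aware of earlier matching bounds on the number of calls for several weights. For monotone classifiers, query bounds for counterfactuals were given by Blanc *et al.* [2022].

Engelhardt *et al.* [2025] proved $\Sigma_2^p$-completeness when the coefficients of one constraint may change. Grüne *et al.* [2026], building on work of Johannes and Orlin, proved it for the partial inverse versions of many combinatorial problems. In both results, the number of mutable parameters grows with the input. Theorem 2 needs only two, at the price of large domains. In a similar spirit, Sugishita and Carvalho [2025] proved NP-completeness for bilevel linear programs with one upper-level variable.

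The square-root dependence on accuracy is classical in the approximation of convex bodies and functions [Dudley, 1974; Bronshtein and Ivanov, 1975; Rote, 1992]. The exponent $(k-1)/(k+1)$ also occurs in bounds on the number of vertices of lattice polytopes [Andrews, 1963; Bárány and Larman, 1998], although we do not use those results. Lemma 4 is a standard indistinguishability argument, and Lemma 6 is a standard use of the geometry of numbers. Our technical contributions are the division of solutions by their distance from the threshold in Lemma 3, and the construction in Lemma 5 which shows that the resulting trade-off is optimal.

## 8 Conclusion

For threshold questions and a fixed number of the questioner's weights, we have determined the number of solver calls needed for a counterfactual explanation, up to logarithmic factors, at every accuracy $0\le\varepsilon\le D$ and under every $L_p$ norm. Beyond one weight, the cost grows polynomially with the range of the questioner's variables. A constant relative error reduces it from about $D^{k-1}$ or $D^k$ calls to about $D^{(k-1)/2}$, and this can be achieved with the original model by changing only the questioner's weights and constraining only the questioner's variables.
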